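# The Guaranteed Speed-Up of the Triangular Preconditioners for Symmetric M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Comparison theorems show that the preconditioners $I+U$ and $I+L$ never slow down the Gauss-Seidel method for an M-matrix $A=I-L-U$. We determine how far this can be improved for symmetric $A$ whose Jacobi spectral radius tends to one. In this limit, uniformly in the order of $A$ and the ordering of the unknowns, $I+U$ multiplies the asymptotic rate of convergence by at least a constant $s_1^*$, and $I+L$ by at least a constant $s_2^*$. We give exact min-max formulas for the best constants, construct weighted trees that approach them, and prove that $9/5\le s_1^*\le 20/11$ and $1.192<s_2^*<1.198$. We also find the largest speed-ups when the rows of the Jacobi matrix have small Euclidean norm. Without symmetry no gain is guaranteed.

**Key–Words:** Gauss-Seidel method, Triangular preconditioner, M-matrix, H-matrix, Comparison theorem, Rate of convergence

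## 1 Introduction

Discretized diffusion equations lead to symmetric M-matrices which approach singularity as the mesh is refined, and the classical iterations then become slow. Consider the system

$$Ax=b,\qquad A=I-J,\qquad J=L+U, \tag{1}$$

where $L\ge0$ and $U\ge0$ are strictly lower and strictly upper triangular, and $\nu=\rho(J)<1$. Its Gauss-Seidel matrix is $T=(I-L)^{-1}U$. To reduce $\rho(T)$, one may apply the method to

$$(I+Q)Ax=(I+Q)b. \tag{2}$$

We write $T_Q$ for the Gauss-Seidel matrix of (2).

In 1987, Milaszewicz [1] took $Q$ from the first column of $L$. In 1991, Gunawardena et al. [2] used the first superdiagonal of $U$. Kohno et al. [3] added parameters, which gives the matrix $S_\alpha$ with entries $-\alpha_ia_{i,i+1}$. The choice $Q=U$ is due to Usui, Niki and Kohno [4].

Liu [5] extended the convergence intervals for $S_\alpha$ and proved $\rho(T_{S_\alpha})\le\rho(T)$ for irreducible M-matrices and $\alpha_i\in[0,1]$. He also tested the triangular preconditioners

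$$H_1=I+U,\qquad H_2=I+L.$$

On his largest test matrix, which is not symmetric, they reduced 1204 iterations to 612 and 841, that is, by factors 1.97 and 1.43.

General comparison theorems were later given by Wang and Song [6], Salkuyeh et al. [7] and Song [8]. For instance, $\rho(T_Q)\le\rho(T)$ whenever $Q\ge0$ has zero diagonal and $(I+Q)A$ is a Z-matrix [8, Theorem 3.2], and the inequality is strict under further hypotheses. These theorems do not bound the size of the gain. We know of no earlier result that gives a gain for $H_1$ or $H_2$ by a fixed factor over all nearly singular symmetric M-matrices.

In this paper we study the *speed-up* $\ln\rho(T_Q)/\ln\rho(T)$, the factor by which the asymptotic number of sweeps is reduced. For irreducible symmetric $A$, in the limit $\nu\to1$, our results are as follows.

| Preconditioner | Least speed-up | Largest speed-up when the Euclidean row norms of $J$ tend to 0 |
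|---|---|---|
| $I+U$ | $1/(2c_1)\in[9/5,\ 20/11]$ | $1/(1-2c_1)\in[20/9,\ 9/4]$ |
| $I+L$ | $1/(2c_2)\in(1.192,\ 1.198)$ | $2$ |
| $I+S_\alpha$, $0\le\alpha_i\le1$ | $1$ | $1$ |

The constants $c_1,c_2$ are the values of two explicit min-max problems for a function of one variable (Definition 8).

The model for these results is the bound $\nu^2\le\rho(T)\le\nu/(2-\nu)$ of Kahan and Varga [9, 10]. It does not apply to $H_1A$ or $H_2A$, since preconditioning destroys the symmetry. Instead, we write the relevant bilinear form as a sum over the vertices of the graph of $A$. We then add a correction which sums to zero by symmetry, and bound each vertex separately.

Section 2 collects the definitions and basic estimates. Section 3 proves the guaranteed speed-up. Section 4 shows that it is best possible and encloses the constants. Section 5 treats the largest speed-up and the sparse preconditioners.

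## 2 Preliminaries

Inequalities between matrices or vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$.

**Definition 1** *For $0<\nu<1$, let $\mathcal S(\nu)$ be the set of irreducible symmetric matrices (1), of any order $n\ge2$, with $\rho(J)=\nu$. A matrix $Q$ is admissible if it is strictly upper or strictly lower triangular and $0\le Q\le J$. We put*

$$s_Q=\frac{\ln\rho(T_Q)}{\ln\rho(T)},\qquad \tau_Q=\frac{\rho(T_Q)}{1-\rho(T_Q)},$$

*with $s_Q=\infty$ if $\rho(T_Q)=0$. The subscripts $\ell=1$ and $\ell=2$ stand for $Q_1=U$ and $Q_2=L$.*

The unit diagonal is no restriction. If a symmetric M-matrix $A$ has diagonal $D$, then $D^{-1}A$ is diagonally similar to $D^{-1/2}AD^{-1/2}$, and the corresponding iteration matrices are similar.

**Lemma 2** *([11, Chapter 3]) If $M^{-1}\ge0$, $N\ge0$ and $(M-N)^{-1}\ge0$, then $\rho=\rho(M^{-1}N)<1$ and $\rho(N(M-N)^{-1})=\rho/(1-\rho)$.*

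In the rest of this section $A\in\mathcal S(\nu)$ and $Q$ is admissible. Let $z>0$ be the Perron vector of $J$ with $\|z\|=1$. We have

$$(I+Q)A=I-K,\qquad K=J-Q+QJ\ge0,$$

and $(I-K)z=(1-\nu)(I+Q)z>0$. So $I-K$ is a nonsingular M-matrix, and Lemma 2 applies to its Gauss-Seidel splitting $M-N$. Here $N$ is the strictly upper triangular part of $K$. We also note that

$$v^TJv\le\frac{\nu}{1-\nu}\,v^TAv\qquad(v\in\mathbb R^n). \tag{3}$$

**Lemma 3** *If $\tau_Q>0$, there is $w\ge0$ such that $v=(I+Q^T)w$ satisfies $v>0$, $Jv\le v$ and*

$$\tau_Q\,v^TAv=w^TNv. \tag{4}$$

**Proof:** Let $w$ be a left Perron vector of $N(I-K)^{-1}$. Then $w^TN=\tau_Qv^TA$, which gives (4) and $Av\ge0$. Since $v\ne0$ and $A^{-1}>0$, we have $v>0$. □

**Definition 4** *Let $B=J/\nu$ and $\hat Q=Q/\nu$. Let $\hat U,\hat K,\hat N$ be formed from $B,\hat Q$ as $U,K,N$ are formed from $J,Q$. We put*

$$\hat w=(I+\hat Q^T)^{-1}z,\qquad \theta_Q=\hat w^T\hat Nz.$$

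Since $\hat Q^Tz\le Bz=z$, substitution in the triangular system gives $0\le\hat w\le z$. The number $\theta_Q\ge0$ depends only on $B$ and $\hat Q$.

The next proof is the usual Jensen argument behind variational formulas for the Perron root (see, e.g., [12]).

**Lemma 5** *If $\theta_Q>0$, then $\rho(T_Q)\ge\nu^{1/\theta_Q}$.*

**Proof:** Let $\lambda>\rho(T_Q)$. The matrix $M-N/\lambda$ has a nonnegative inverse, so $(M-N/\lambda)x>0$ for some $x>0$. Put $y_i=x_i/z_i$, and let $\chi_{ij}$ be 1 for $j>i$ and 0 otherwise. For every $i$,

$$\sum_j\Big(\nu(B-\hat Q)_{ij}+\nu^2(\hat QB)_{ij}\Big)\frac{z_j}{z_i}\,\lambda^{-\chi_{ij}}\frac{y_j}{y_i}\le1.$$

The $2n$ numbers $(B-\hat Q)_{ij}z_j/z_i$ and $(\hat QB)_{ij}z_j/z_i$ are nonnegative and sum to 1. Concavity of the logarithm therefore gives

$$(z+\hat Qz)_i\ln\nu-(\hat Nz)_i\ln\lambda+\sum_j\hat K_{ij}z_j(\ln y_j-\ln y_i)\le0.$$

Multiply by $\hat w_i$ and sum over $i$. Since $I-\hat K=(I+\hat Q)(I-B)$, we have $\hat Kz=z$ and $\hat w^T\hat K=\hat w^T$, so the terms in $y$ cancel. Also $\hat w^T(I+\hat Q)z=1$. Hence $\ln\nu\le\theta_Q\ln\lambda$, and we let $\lambda$ decrease to $\rho(T_Q)$. □

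**Lemma 6** *([9, 10]) $\nu^2\le\rho(T)\le\nu/(2-\nu)$.*

This is also the case $Q=0$ of Lemmas 3 and 5, by (3) and $v^TUv=\frac12v^TJv$.

**Lemma 7** *We have*

$$(1+\nu)\,\theta_Q\le\frac1{s_Q}\le(2\tau_Q+1)\frac{1-\nu}{\nu}. \tag{5}$$

*If $B,\hat Q$ are fixed and $\theta_Q>0$, then $1/s_Q\to2\theta_Q$ as $\nu\to1$.*

**Proof:** Bernoulli's inequality gives $(1/\nu)^\nu\le2-\nu$, so $\rho(T)\le\nu^{1+\nu}$ by Lemma 6. With Lemma 5 this proves the left inequality. The right one follows from $\ln(1/\rho(T))\le2(1-\nu)/\nu$ and $\ln(1+1/\tau)\ge1/(\tau+\frac12)$.

Now let $\nu\to1$, and normalize $\|v\|=1$ in Lemma 3. By Lemma 5, $\tau_Q\to\infty$, so $v^TAv\to0$ by (4). As the Perron root of $B$ is simple, $v\to z$. Thus $\tau_Q(1-\nu)\le w^TNv\to\theta_Q$, and (5) gives the limit. □

## 3 Convergence theorem for symmetric M-matrices

Put $\epsilon_1=1$, $\epsilon_2=0$, $X_1=[0,1]$ and $X_2=[-1,1]$.

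**Definition 8** *For a continuous function $F:X_\ell\to\mathbb R$, $a\in X_\ell$, $u\in[0,1]$ and $d=1-u$, let*

$$\Phi_\ell(F;a,u)=(1-\epsilon_\ell)d+\int_0^dF(\epsilon_\ell-t-ua)\,dt+u\,(a-F(a)).$$

*We define*

$$c_\ell=\inf_F\ \max_{a,u}\ \Phi_\ell(F;a,u).$$

All arguments of $F$ in this formula lie in $X_\ell$.

A *profile of length* $d\in[0,1]$ is a step function $\varphi:[0,d]\to[0,1]$. Integrals without limits are taken over $[0,d]$. We put

$$f(\varphi)=1-\int\varphi,\qquad r_1(\varphi)=\int(1-t)\varphi(t)\,dt,\qquad r_2(\varphi)=\int(1-t\varphi(t))\,dt.$$

These three numbers lie in $[0,1]$, and $r_\ell(\varphi)=(1-\epsilon_\ell)d+\int(\epsilon_\ell-t)\varphi(t)\,dt$.

**Lemma 9** *For every $c>c_\ell$ there is a function $h:[0,1]\to\mathbb R$ such that every profile satisfies*

$$r_\ell(\varphi)-\int h(\varphi)+(1-d)\,h(f(\varphi))\le c. \tag{6}$$

*Moreover, $h(1)\le c$ and $c\ge1/4$.*

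**Proof:** Choose $F$ with $\Phi_\ell\le c$, and let $h(x)=\max_{a\in X_\ell}(ax-F(a))$. Given $\varphi$, put $u=1-d$ and let $a$ attain the maximum for $x=f(\varphi)$. For every $t$,

$$h(\varphi(t))\ge(\epsilon_\ell-t-ua)\varphi(t)-F(\epsilon_\ell-t-ua).$$

When this is inserted in (6), all terms containing $\varphi$ cancel, and the left side is at most $\Phi_\ell(F;a,u)\le c$.

The case $d=0$ gives $h(1)\le c$. The case $d=1$, $\varphi\equiv1$ gives $\frac12-h(1)\le c$. Hence $c\ge1/4$. □

We now attach profiles to a matrix. Let $J=L+U\ge0$ be symmetric, let $w\ge0$, and suppose that $v=(I+Q_\ell^T)w>0$ and $Jv\le v$. Here $\rho(J)=1$ is allowed. Let $C(k)=\{i:i<k\}$ for $\ell=1$, and $C(k)=\{i:i>k\}$ for $\ell=2$. Define

$$p_{ki}=\frac{J_{ki}v_i}{v_k},\qquad f_k=\frac{w_k}{v_k},\qquad d_k=\sum_{i\in C(k)}p_{ki},\qquad u_k=\sum_{i\notin C(k)}p_{ki}.$$

Then $0\le f_k\le1$ and $d_k+u_k\le1$. Let $\varphi_k$ be the profile of length $d_k$ which takes the values $f_i$, $i\in C(k)$, on consecutive intervals of lengths $p_{ki}$, in increasing order of $i$. The equation $v=(I+Q_\ell^T)w$ says exactly that $f_k=f(\varphi_k)$ for all $k$.

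**Lemma 10** *Let $D_\ell$ be the diagonal part of $Q_\ell J$. Then*

$$w^T(N_1+\tfrac12D_1)v=\sum_kv_k^2\int(d_k+u_k-t)\varphi_k(t)\,dt\qquad(\ell=1), \tag{7}$$

$$w^T(N_2+\tfrac12D_2)v=\sum_kv_k^2\,r_2(\varphi_k)\qquad(\ell=2). \tag{8}$$

*In both cases, for every function $h$,*

$$\sum_kv_k^2\int h(\varphi_k)=\sum_kv_k^2\,u_k\,h(f_k). \tag{9}$$

**Proof:** The matrix $N_1$ is the strictly upper triangular part of $UJ$, and $N_2-U$ is that of $LJ$. Write $(Q_\ell J)_{ij}=\sum_{k:\,i\in C(k)}J_{ik}J_{kj}$ and group the terms by $k$. The strictly upper part and half the diagonal of $Q_\ell J$ contribute

$$\sum_kv_k^2\sum_{i\in C(k)}f_i\,p_{ki}\Big(\tfrac12p_{ki}+\sum_{j>i}p_{kj}\Big).$$

On the interval belonging to $i$, the last bracket is the mean value of $d_k+u_k-t$ if $\ell=1$, and of $d_k-t$ if $\ell=2$. This proves (7). Adding $w^TUv=\sum_kv_k^2d_k(1-\int\varphi_k)$ in the second case proves (8).

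Finally, (9) follows by exchanging the order of summation, since symmetry gives $v_k^2p_{ki}=v_i^2p_{ik}$. □

**Theorem 11** *Let $A\in\mathcal S(\nu)$. Then*

$$\tau_1\le\frac{c_1\nu}{1-\nu},\qquad \tau_2\le\frac{c_2\nu}{1-\nu}+\frac12. \tag{10}$$

*Consequently $1/s_\ell\le2c_\ell+\ell(1-\nu)/\nu$ for $\ell=1,2$.*

**Proof:** Let $c>c_\ell$ and take $h$ from Lemma 9. We claim that, for every profile and every $u\in[0,1-d]$,

$$\int(d+u-t)\varphi-\int h(\varphi)+u\,h(f(\varphi))\le c(d+u)\qquad(\ell=1), \tag{11}$$

$$r_2(\varphi)-\int h(\varphi)+u\,h(f(\varphi))\le c(d+u)+\tfrac12(1-d-u)\qquad(\ell=2). \tag{12}$$

Both sides are affine in $u$, and $u=1-d$ gives (6). It remains to check $u=0$, where we may assume $d>0$. The profile $\psi(t)=\varphi(d\cdot t)$ has length 1, so (6) gives $r_\ell(\psi)-\int_0^1h(\psi)\le c$. The left side of (11) is then

$$d^2r_1(\psi)-d\int_0^1h(\psi)\le cd,$$

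and the left side of (12) is

$$d\Big(r_2(\psi)-\int_0^1h(\psi)\Big)+d(1-d)\int_0^1t\psi(t)\,dt\le cd+\tfrac12(1-d).$$

This proves the claim.

We may assume $\tau_\ell>0$, and we take $v,w$ from Lemma 3. Apply the claim to $(\varphi_k,u_k)$, multiply by $v_k^2$ and sum. The terms with $h$ cancel by (9), and $\sum_kv_k^2(d_k+u_k)=v^TJv$. From (4), (7), (8) and $D_\ell\ge0$ we obtain

$$\tau_\ell\,v^TAv\le c\,v^TJv+\frac{\ell-1}2\,v^TAv.$$

Now use (3) and let $c$ decrease to $c_\ell$. The last assertion follows from (5). □

**Remark 12** *The bounds (10) also hold for every H-matrix $A'=I-L'-U'$ with $|a'_{ij}|=|a'_{ji}|$, where $J=|L'+U'|$ and $\nu=\rho(J)$. First, by continuity, they hold for $I-J$ even if it is reducible. Next, $|K'|\le K$. If $K_0$ is the lower triangular part of $K$ including the diagonal, then $|T'_\ell|\le\sum_{j\ge0}K_0^jN_\ell=T_\ell$.*

**Example 13** *Symmetry cannot be dropped. For*

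$$A=\begin{bmatrix}1&0&-\nu\\-\nu&1&0\\0&-\nu&1\end{bmatrix}$$

*we find*

$$H_1A=\begin{bmatrix}1&-\nu^2&0\\-\nu&1&0\\0&-\nu&1\end{bmatrix},\qquad H_2A=\begin{bmatrix}1&0&-\nu\\0&1&-\nu^2\\-\nu^2&0&1\end{bmatrix}.$$

*All three Gauss-Seidel matrices have spectral radius $\nu^3$.*

## 4 Sharpness results for symmetric M-matrices

Apply Lemma 10 to $(B,z,\hat w)$ in place of $(J,v,w)$. Then $d_k+u_k=1$, and (9) with $h\equiv1$ gives

$$\sum_kz_k^2d_k=\sum_kz_k^2u_k=\tfrac12. \tag{13}$$

Put

$$R_\ell(B)=\sum_kz_k^2r_\ell(\varphi_k),\qquad \delta_1=\max_i\sum_{k>i}B_{ik}^2,\qquad \delta_2=\max_i\sum_{k<i}B_{ik}^2.$$

The number $\delta_\ell$ is the largest diagonal entry of $\hat Q_\ell B$. Since $0\le\hat w\le z$, the identities (7) and (8) give

$$R_\ell(B)-\tfrac12\delta_\ell\le\theta_\ell\le R_\ell(B). \tag{14}$$

We now construct matrices for which $R_\ell$ is close to $c_\ell$ and $\delta_\ell$ is small.

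**Definition 14** *Take a finite rooted tree in which the children of each vertex are ordered. Give the edge from $k$ to a child $i$ a weight $p_{ki}>0$. Let $d_k$ be the sum of these weights at $k$, and $u_k=1-d_k$. We require $u_k>0$ at all vertices other than the root. The tree is called closed if $u_{\rm root}=0$, and a branch if $u_{\rm root}>0$.*

*Masses are defined by $\pi_iu_i=\pi_kp_{ki}$, starting from $\pi_{\rm root}=1$ in a closed tree and $\pi_{\rm root}=1/u_{\rm root}$ in a branch. From the leaves upwards, $\varphi_k$ takes the values $f_i$ of the children on consecutive intervals of lengths $p_{ki}$, and $f_k=f(\varphi_k)$. The mean of a closed tree is $\sum_k\pi_kr_\ell(\varphi_k)/\sum_k\pi_k$.*

**Lemma 15** *For every closed tree and every integer $m\ge1$, there is a symmetric matrix $B\ge0$ with zero diagonal, whose graph is a tree, such that $\rho(B)=1$, $\delta_\ell\le1/m$, and $R_\ell(B)$ equals the mean of the given tree.*

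**Proof:** Working from the leaves to the root, replace each child, together with its subtree, by $m$ consecutive copies attached with weight $p_{ki}/m$. Every copy of a vertex $k$ has the profile $\varphi_k$, and the masses of the copies add up to $\pi_k$. So the mean is unchanged, and all weights are now at most $1/m$.

Number the new tree in postorder if $\ell=1$ and in preorder if $\ell=2$. Then the neighbours of $k$ in $C(k)$ are its children, in their given order. For each child $i$ of $k$ put

$$B_{ki}=B_{ik}=\sqrt{p_{ki}u_i},$$

and let all other entries be zero. With $z_k^2=\pi_k/\sum_j\pi_j$ we get $B_{ki}z_i/z_k=p_{ki}$ and $B_{ik}z_k/z_i=u_i$. Hence $Bz=z$, and the profiles of $B$ are those of the tree. Finally, $\delta_\ell=\max p_{ki}u_i\le1/m$. □

The next lemma adapts the bias function of average-reward dynamic programming [13].

**Lemma 16** *The supremum $\gamma$ of the means of all closed trees equals $c_\ell$.*

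**Proof:** Summing (6) with weights $z_k^2$ and using (9) gives $R_\ell(B)\le c_\ell$. So $\gamma\le c_\ell$ by Lemma 15.

For a branch $\beta$, let $f_\beta=f_{\rm root}$ and

$$V_\beta=\sum_k\pi_k\big(r_\ell(\varphi_k)-\gamma\big).$$

Attaching $\beta$ with weight 1 to a new root gives a closed tree. Its mean is at most $\gamma$ and $r_\ell\ge0$, so $V_\beta\le\gamma$. Therefore

$$F(a)=\sup_\beta\,(af_\beta+V_\beta)$$

is finite and 1-Lipschitz. We show that $\Phi_\ell(F;a,u)\le\gamma$.

Fix $a$ and $u$, and put $d=1-u$. Divide $[0,d]$ into $m$ equal intervals with midpoints $t_j$, and put $a_j=\epsilon_\ell-t_j-ua$. Choose branches $\beta_j$ with

$$a_jf_{\beta_j}+V_{\beta_j}\ge F(a_j)-1/m.$$

Attach them in order to a new root, each with weight $d/m$. If $d=0$, attach nothing. Let $\varphi$ be the profile of the new root, and put

$$Y=r_\ell(\varphi)-\gamma+\frac dm\sum_jV_{\beta_j}.$$

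If $u=0$, the new tree is closed and $Y\le0$. If $u>0$, it is a branch with $V=Y/u$, so $af(\varphi)+Y/u\le F(a)$. In both cases $Y+uaf(\varphi)-uF(a)\le0$, that is,

$$(1-\epsilon_\ell)d+\frac dm\sum_j\big(a_jf_{\beta_j}+V_{\beta_j}\big)+u(a-F(a))\le\gamma.$$

Letting $m\to\infty$ gives $\Phi_\ell(F;a,u)\le\gamma$. Hence $c_\ell\le\gamma$. □

**Theorem 17** *For $\ell=1,2$ and every $\nu\in(0,1)$,*

$$\sup_{A\in\mathcal S(\nu)}\rho(T_\ell)\ge\nu^{1/c_\ell},\qquad (1+\nu)c_\ell\le\sup_{A\in\mathcal S(\nu)}\frac1{s_\ell}\le2c_\ell+\ell\,\frac{1-\nu}\nu.$$

*In particular,*

$$s_\ell^*:=\lim_{\nu\to1}\ \inf_{A\in\mathcal S(\nu)}s_\ell=\frac1{2c_\ell}.$$

*The same statements hold if $A$ is restricted to matrices whose graph is a tree.*

**Proof:** By Lemmas 15 and 16 and by (14), there are tree matrices $B$ with $\theta_\ell$ arbitrarily close to $c_\ell$. Apply Lemma 5 and (5) to $A=I-\nu B$. The upper bound is Theorem 11. □

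**Theorem 18** *We have*

$$\frac{11}{40}\le c_1\le\frac5{18},\qquad 0.4176<c_2\le\frac{151}{360}.$$

*Hence $9/5\le s_1^*\le20/11$ and $1.192<s_2^*<1.198$.*

**Proof:** *(a) Upper bound for $c_1$.* Take

$$F(x)=x-\frac5{18}+E(x),\qquad E(x)=\frac{(4-9x)_+}{20}+\frac{(2-9x)_+}{40}.$$

This function is convex, and it is affine between consecutive nodes $0,\frac29,\frac49,1$. So $\Phi_1$ is convex in $a$ between consecutive nodes, and it suffices to check these four values of $a$. Integration gives

$$G:=\Phi_1-\frac5{18}=-\frac1{18}+u\Big(\frac59-a-E(a)\Big)-\Big(\frac12-a\Big)u^2+\int_{u(1-a)}^{1-ua}E.$$

We have $E\ge0$ and $360\int_x^1E=(4-9x)_+^2+\frac12(2-9x)_+^2$.

For $a=0$,

$$360G\le-20+110u-180u^2+(4-9u)^2+\tfrac12(2-9u)^2=-2+20u-\tfrac{117}2u^2.$$

For $a=\frac29$,

$$360G\le-20+84u-100u^2+(4-7u)^2+\tfrac12(2-7u)^2=-2+14u-\tfrac{53}2u^2.$$

Both quadratics are negative, since their discriminants are $-68$ and $-16$.

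For $a=\frac49$,

$$360G\le-20(1-u)^2+(4-5u)_+^2+\tfrac12(2-5u)_+^2\le(-20+16+2)(1-u)^2\le0.$$

For $a=1$ and $d=1-u$,

$$G=-d\Big(\frac59-\frac d2\Big)+\int_0^dE,\qquad \int_0^dE\le\min\Big(\frac d4,\frac1{20}\Big).$$

Here $d(\frac59-\frac d2)$ is at least $d/4$ for $d\le\frac12$, and at least $\frac1{18}$ for $\frac12\le d\le1$. Thus $G\le0$ in all cases.

*(b) Upper bound for $c_2$.* Take $F(x)=-\kappa+\frac34x+\frac14x^2$ with $\kappa=\frac{257}{720}$. Put $d=1-u$ and $q=1-d+d^2>0$. Then

$$\Phi_2=\kappa(1-2d)+d-\frac38d^2+\frac{d^3}{12}+\frac u4\big(a(q-2d)-a^2q\big).$$

The last term is at most

$$\frac{u(q-2d)^2}{16q}=\frac{1-10d+6d^2-d^3}{16}+\frac d{4q}.$$

Hence

$$\Phi_2\le\kappa+\frac1{16}+d\Big(\frac38-2\kappa+\frac{d^2}{48}+\frac1{4q}\Big).$$

With $y=2d-1\in[-1,1]$ we have $1/(4q)=1/(3+y^2)\le\frac13-\frac{y^2}{12}$. So

$$\frac{d^2}{48}+\frac1{4q}\le\frac13+\frac{1+2y-15y^2}{192}\le\frac{61}{180}=2\kappa-\frac38.$$

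Thus $\Phi_2\le\kappa+\frac1{16}=\frac{151}{360}$.

*(c) Lower bound for $c_1$.* Let $c>c_1$, and take $h$ from Lemma 9. Let $\varphi=1$ on $[0,\frac12]$ and $\varphi=\frac25$ on $(\frac12,\frac34]$. Then $f(\varphi)=\frac25$ and $r_1(\varphi)=\frac{33}{80}$. The terms with $h(\frac25)$ cancel in (6), which leaves

$$\frac{33}{80}\le c+\frac12h(1)\le\frac32c.$$

So $c_1\ge\frac{11}{40}$.

*(d) Lower bound for $c_2$.* Let $c>c_2$, and take $h$ from Lemma 9. Use two profiles, of lengths $\frac49$ and $\frac6{11}$, each equal to $\frac{26}{37}$ on the first half of its interval and to $\frac{47}{74}$ on the second half. Their values $f(\varphi)$ are $\frac{26}{37}$ and $\frac{47}{74}$, and each has $r_2=d-\frac{193}{592}d^2$. Add the two inequalities (6) with weights $\frac95$ and $\frac{11}5$. All terms with $h$ cancel, and

$$4c\ge2-\frac{100}{99}\cdot\frac{193}{592}>1.6706.$$

So $c_2>0.4176$. □

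**Remark 19** *Theorems 11 and 18 give the explicit bound*

$$\rho(T_1)\le\frac{5\nu}{18-13\nu}$$

*for every $\nu\in(0,1)$ and every $A\in\mathcal S(\nu)$. By Theorem 17, no bound that depends on $\nu$ alone can be smaller than $\nu^{40/11}$.*

## 5 The largest speed-up and other preconditioners

The speed-up has no upper bound on $\mathcal S(\nu)$, since $\rho(T_1)=\rho(T_2)=0$ for $n=2$. The next theorem shows that a very large gain requires large diagonal entries in $\hat Q_\ell B$. Note that $\delta_\ell\le\nu^{-2}\max_i\sum_{k\ne i}a_{ik}^2$.

**Theorem 20** *Every $A\in\mathcal S(\nu)$ satisfies*

$$\frac1{s_1}\ge\frac{1+\nu}2\,(1-2c_1-\delta_1),\qquad \frac1{s_2}\ge\frac{1+\nu}2\Big(\frac12-\delta_2\Big).$$

*As $\eta\to0$, the supremum of $s_\ell$ over all such matrices with $\nu\ge1-\eta$ and $\max_i\sum_{k\ne i}a_{ik}^2\le\eta$ tends to $1/(1-2c_1)$ for $\ell=1$, and to $2$ for $\ell=2$.*

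**Proof:** Let $\ell=1$, and let $\varphi_k^*(t)=\varphi_k(d_k-t)$ be the reflected profiles of $B$. Then

$$r_1(\varphi_k)+r_1(\varphi_k^*)=(1+u_k)(1-f_k).$$

Identity (9) with $h(x)=x$ reads $\sum_kz_k^2(1-f_k)=\sum_kz_k^2u_kf_k$. Together with (13), this gives

$$R_1(B)+\sum_kz_k^2r_1(\varphi_k^*)=\sum_kz_k^2u_k=\tfrac12. \tag{15}$$

Reflection changes neither $f(\varphi_k)$ nor $\int h(\varphi_k)$. So (6) and (9) show that $\sum_kz_k^2r_1(\varphi_k^*)\le c_1$, and therefore $R_1(B)\ge\frac12-c_1$.

For $\ell=2$, we have $r_2(\varphi_k)\ge d_k-d_k^2/2\ge d_k/2$, so $R_2(B)\ge\frac14$ by (13). The two inequalities of the theorem now follow from (14) and (5).

For sharpness with $\ell=1$, take a closed tree with mean close to $c_1$ and reverse the order of the children at every vertex. By (15), the new mean is close to $\frac12-c_1$. For $\ell=2$, the closed tree with one edge has mean $\frac14$. Let $B$ be the matrix given by Lemma 15 in either case.

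Replace every entry $B_{ij}$ by an $m\times m$ block with all entries $B_{ij}/m$. The diagonal blocks are zero. Each of the $m$ copies of $k$ has the profile $\varphi_k$ and the Perron component $z_k/\sqrt m$. So $R_\ell$ is unchanged, and every row now has squared norm at most $1/m$. Let $\nu\to1$ and then $m\to\infty$, using Lemma 7 and (14). □

The same method shows how far the comparison theorem for $S_\alpha$ in [5] can be improved for symmetric matrices.

**Theorem 21** *Let $A\in\mathcal S(\nu)$, $\alpha_i\in[0,1]$ and $\sigma=\max_i\alpha_i|a_{i,i+1}|/\nu$. Then*

$$\frac1{s_{S_\alpha}}\ge\frac{1+\nu}2\cdot\frac{1-\sigma}{1+\sigma}.$$

*For each $\sigma\in[0,\frac12]$, the limiting bound $(1+\sigma)/(1-\sigma)$ on the speed-up as $\nu\to1$ is best possible.*

**Proof:** For $Q=S_\alpha$ we have $\hat N=(I+\hat Q)\hat U-\hat Q$. With $y=\hat Q^T\hat w=z-\hat w$, this gives $\theta_Q=\frac12-y^Tz$. Since $\|y\|\le\sigma\|\hat w\|$ and $\sigma\le1$,

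$$\sigma\hat w^Tz-y^Tz=\sigma\|\hat w\|^2-(1-\sigma)\hat w^Ty-\|y\|^2\ge0.$$

As $\hat w^Tz+y^Tz=1$, we get $y^Tz\le\sigma/(1+\sigma)$. Now apply (5).

For sharpness, let $B$ be half the adjacency matrix of the $n$-cycle in its natural order, and let $\alpha_i=2\sigma$. Then $z$ is constant, and $\hat w_k=z_k-\sigma\hat w_{k-1}$ for $k\ge2$. Hence $y^Tz\to\sigma/(1+\sigma)$ as $n\to\infty$, and Lemma 7 applies. □

**Example 22** *Let all off-diagonal entries of $B$ equal $1/(n-1)$, and let $Q$ be admissible with at most $q$ nonzero entries. From $\hat N\ge\hat U-\hat Q$, $\hat w=z-\hat Q^T\hat w$ and $\hat Uz\le z$ we get*

$$\theta_Q\ge\frac12-2z^T\hat Qz\ge\frac12-\frac{2q}{n(n-1)}.$$

*By (5) and [8, Theorem 3.2], $s_Q\to1$ if $\nu\to1$ and $q=o(n^2)$. Thus, with parameters in $[0,1]$, the first-column and superdiagonal preconditioners of [1, 2, 3] guarantee no factor larger than 1, even for symmetric matrices.*

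## 6 Conclusions

For nearly singular symmetric M-matrices, the comparison theorems for the triangular preconditioners improve by a constant factor. As $\nu\to1$:

(1) The upper triangular preconditioner guarantees the speed-up $1/(2c_1)\ge1.8$, and the lower one guarantees $1/(2c_2)=1.19\ldots$. Matrices on trees show that neither factor can be raised.

(2) When the rows of the Jacobi matrix have small Euclidean norm, the largest possible speed-ups are $1/(1-2c_1)\le2.25$ and $2$.

(3) No factor larger than 1 is guaranteed without symmetry, or for admissible preconditioners with $o(n^2)$ entries.

These statements count sweeps and do not include the cost of forming or applying the preconditioner. The constants $c_1$ and $c_2$ are characterized exactly and enclosed to within about one percent, but we have no closed form for them.
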